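# Entropy and the limits of exact simulation for Fleming–Viot bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neutral Wright–Fisher diffusions with parent-independent mutation can be simulated exactly in any dimension, finite or infinite, and so can their bridges in finite dimensions. Jenkins and Spanò left open the problem of infinite-dimensional bridges. We show that the answer is governed by the Shannon entropy $H$ of the mutation distribution. We consider the stationary process, and algorithms which may read the atoms of the two endpoints exactly and ask any yes/no question about one endpoint at a time. In this model exact simulation of the bridge is possible if and only if $H<\infty$. For fixed times and total mutation rate, and $H$ large, the optimal expected cost of an algorithm using questions alone is of order $H$. When $H=\infty$, as in the infinitely-many-alleles model, no algorithm in the model can sample even one nondegenerate frequency with total variation error uniformly bounded below $1/2$. Exact simulation becomes possible for every mutation distribution once two joint statistics of the endpoints are supplied.

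## 1. Introduction

Diffusion bridges are a basic tool in inference from discrete observations, where they are used to impute the path between two known states. Our concern here is with bridges of the neutral *Fleming–Viot* process $(\mu_t)_{t\ge0}$. This describes the distribution of types in a large population, in which mutations occur at rate $\theta/2$ and each mutant receives a type drawn from a fixed distribution $P_0$. If $P_0$ is supported on $d$ points we recover the $d$-allele Wright–Fisher diffusion, and if $P_0$ has no atoms we obtain the labelled infinitely-many-alleles model.

Jenkins and Spanò (2017) showed how to sample exactly from the transition function of this process for every $P_0$, and from its bridges when $d=2$. They left open the sampling of bridges for $2<d\le\infty$. García-Pareja, Hult and Koski (2021) solved the case $d<\infty$. Scalar bridges have been studied further by Griffiths, Jenkins and Spanò (2018), whose work covers the frequency of a single allele in the infinitely-many-alleles model, and by Sant et al. (2023). In infinite dimensions the closest work is that of Ascolani, Lijoi and Ruggiero (2023). They condition on finite *samples* taken before and after the time of interest, and obtain finite mixtures of Dirichlet processes. To our knowledge, neither an exact algorithm nor a lower bound has been given for conditioning on the populations themselves.

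In this paper we show that what decides the problem is the entropy

$$
H=\sum_a P_0(\{a\})\log\frac1{P_0(\{a\})},
$$

with $H=\infty$ if $P_0$ is not purely atomic. Since the endpoints are infinite objects, we must say how an algorithm may inspect them. We allow two operations. A *reading* reveals the next largest atom of each endpoint exactly, in the spirit of retrospective sampling for Dirichlet processes (Papaspiliopoulos and Roberts, 2008). A *question* reveals whether one endpoint belongs to a measurable set of the algorithm's choice. For the stationary process, at fixed times and with fixed $\theta$, we prove the following.

1. Readings alone allow exact simulation of the bridge only if $P_0$ has finite support (Theorem 2).
2. If $H<\infty$, exact simulation is possible with $O(1+H)$ questions on average (Theorem 3). For large $H$, no algorithm using questions alone can improve on this order (Theorem 1).
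3. If $H=\infty$, exact simulation is impossible even when both operations are allowed (Theorem 2).
4. For every $P_0$, readings suffice if two numbers depending jointly on the endpoints are supplied (Proposition 3).

The lower bounds apply to the sampling of a single frequency $\mu_s(A)$, and they tolerate a uniform total variation error of any size below $1/2$. As an example, if $P_0(\{a\})\propto a^{-1}(\log a)^{-\beta}$ for $a=2,3,\dots$, with $\beta>1$, then exact simulation in our model is possible precisely when $\beta>2$. The forward process can be simulated for every such $\beta$.

The obstruction has a genealogical explanation. Suppose a type is present at both endpoints, at frequencies that are tiny but still too large to be explained by recurrent mutation. It must then have survived in between, and so it had a substantial frequency at intermediate times. A related effect, the extra weight carried by types seen in more than one sample, was found by Ascolani, Lijoi and Ruggiero (2023). A bridge sampler must therefore compare two lists of rare types, each of length about $H$.

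This is a form of the *set disjointness* problem of communication complexity. Our lower bound is a Poisson version of entropy arguments familiar in that subject (Babai, Frankl and Simon, 1986; Bar-Yossef et al., 2004), and our algorithm uses the random-set protocol of Håstad and Wigderson (2007). That conditioning can destroy computability is known in general (Ackerman, Freer and Roy, 2019). Our bounds assume nothing about the computability or continuity of the algorithm.

Section 2 derives a mixture expansion of the bridge and defines the model of computation. Section 3 states the lower bounds and Section 4 gives the algorithms. Section 5 discusses the scope of the results, and proofs are collected in Section 6.

## 2. The neutral Fleming–Viot bridge

### 2.1. A mixture expansion

Fix a Polish type space $E$, a rate $\theta>0$, and times $0<s<t$. Put

$$
\alpha=\theta P_0,\qquad p_a=P_0(\{a\}),\qquad \alpha_a=\theta p_a,\qquad E_0=\{a:p_a>0\}.
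$$

We write $y_{(n)}$ and $y_{[n]}$ for rising and falling factorials, and $\Pi_\beta$ for the law of a Dirichlet process with parameter measure $\beta$.

A *configuration* is a finite counting measure $r$ on $E$, with multiplicities $r_a$ and size $|r|$. A *sample* of size $n$ from $\mu$ is the configuration formed by $n$ independent draws from $\mu$. If $\mu\sim\Pi_\beta$, we call it a *Pólya sample* from $\beta$. By conjugacy, $\mu\sim\Pi_{\beta+r}$ given that the sample equals $r$ (Ferguson, 1973).

The transition function of the process is as follows (Ethier and Griffiths, 1993). Given $\mu_0$, draw $n$ with probability

$$
q_n(t)=\sum_{i\ge n}(-1)^{i-n}\frac{(\theta+2i-1)(\theta+n)_{(i-1)}}{n!\,(i-n)!}\,e^{-i(i+\theta-1)t/2},\tag{1}
$$

where the term $i=n=0$ is $1$. Then take a sample $r$ of size $n$ from $\mu_0$, and draw $\mu_t\sim\Pi_{\alpha+r}$. Here $q(t)$ is the law of the number of non-mutant lineages in Kingman's coalescent. It can be sampled exactly by Algorithm 2 of Jenkins and Spanò (2017), and we denote its mean by $\bar n$.

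The process is reversible with respect to $\Pi_\alpha$, and we take it to be stationary throughout. Write $(\mu,\nu)=(\mu_0,\mu_t)$ for the endpoints and $\mathbb Q$ for their joint law. Put $x_a=\mu(\{a\})$ and $z_a=\nu(\{a\})$.

By the Chu–Vandermonde identity,

$$
h(n\mid m,k)=\frac{\theta_{(m)}\theta_{(k)}}{\theta_{(m+k)}}\cdot\frac{m_{[n]}k_{[n]}}{n!\,\theta_{(n)}}
$$

is a probability mass function in $n$. We use the known identity

$$
\sum_{m,k}q_m(s)\,q_k(t-s)\,h(n\mid m,k)=q_n(t);\tag{2}
$$

see Griffiths, Jenkins and Spanò (2018, Section 3.1). The next result extends and rearranges Proposition 2 of Jenkins and Spanò (2017), so that the two endpoints interact through a single configuration $r$.

**Proposition 1.** *Draw $(n,m,k)$ with probability $q_m(s)q_k(t-s)h(n\mid m,k)$. Then draw in turn:*

- *a Pólya sample $r$ of size $n$ from $\alpha$;*
- *independent measures $\mu,\nu\sim\Pi_{\alpha+r}$;*
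- *independent samples $u$ from $\mu$ and $v$ from $\nu$, of sizes $m-n$ and $k-n$;*
- *a measure $\tilde\mu\sim\Pi_{\alpha+2r+u+v}$.*

*Then $(\mu,\tilde\mu,\nu)$ has the law of $(\mu_0,\mu_s,\mu_t)$.*

One may think of $r$ as the types of the lineages that span $[0,t]$. To describe its law given the endpoints, let $S=\{a\notin E_0:x_az_a>0\}$ and

$$
w_a=\begin{cases}x_az_a/\alpha_a,&a\in E_0,\\ \infty,&a\in S,\\ 0,&\text{otherwise},\end{cases}
\qquad W=\sum_a (w_a\wedge1),\qquad c_n=q_n(t)\,n!\,\theta_{(n)}.
$$

**Proposition 2.** *We have $\mathbb E[W]\le\bar n+1/\theta$. Given $(\mu,\nu)$, the configuration $r$ is supported on $E_0\cup S$, has $r_a\ge1$ for all $a\in S$, and has probability mass function proportional to*

$$
\psi(r)=c_{|r|}\prod_{a\in E_0}\frac{(x_az_a)^{r_a}}{r_a!\,(\alpha_a)_{(r_a)}}\prod_{a\in S}\frac{(x_az_a)^{r_a-1}}{r_a!\,(r_a-1)!}.\tag{3}
$$

*If $P_0$ is purely atomic, then $\Psi=\sum_r\psi(r)$ is the density of $\mathbb Q$ with respect to $\Pi_\alpha\otimes\Pi_\alpha$.*

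The weights (3) are summable whenever $W<\infty$. Propositions 1 and 2 thus define the bridge for every such pair of endpoints, and we always use this version of $\mathbb P(\mu_s\in\cdot\mid\mu,\nu)$.

### 2.2. Access to the endpoints

Fix a Borel set $A\subset E$ with $0<P_0(A)<1$. A *sampler* knows $\theta,P_0,s,t,A$ and has a random seed independent of the endpoints. It performs a sequence of operations, each chosen measurably from the seed and the earlier answers. There are two kinds.

- A **question** names one endpoint and a Borel set of probability measures. The answer says whether that endpoint lies in the set.
- The $j$th **reading** reveals the types of the $j$th largest atoms of $\mu$ and of $\nu$, together with the exact values of $x_a$ and $z_a$ for both of these types. Ties are broken by a fixed Borel order.

All other computation is free. The sampler may halt, after finitely many operations, with an output $Y\in[0,1]$. It has *error at most $\varepsilon$* if, for $\mathbb Q$-almost every $(\mu,\nu)$,

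$$
\mathbb P(\text{halts},\,Y\in I\mid\mu,\nu)\le\mathbb P(\mu_s(A)\in I\mid\mu,\nu)+\varepsilon\quad\text{for all Borel }I\subset[0,1].\tag{4}
$$

For a sampler that halts almost surely, (4) is a bound on total variation distance. Such a sampler is *exact* if $\varepsilon=0$. Unconditional probabilities and expected costs are taken over both the seed and $(\mu,\nu)\sim\mathbb Q$.

Questions are powerful, since a single one may concern all the atoms of an endpoint. Forward simulation is cheap in this model. To sample $\mu_t(A)$ given $\mu$, we ask whether each of $n\sim q(t)$ uniform variables is smaller than $\mu(A)$. This costs $\bar n$ questions on average, whatever $P_0$ may be.

## 3. Lower bounds for simulating a bridge

In contrast to forward simulation, the cost of a bridge depends on $P_0$.

**Theorem 1.** *Let $p\in(0,1)$ and $\delta>0$. There exist $c>0$ and $H_0<\infty$, depending only on $\theta,s,t,p,\delta$, with the following property. Suppose $P_0(A)=p$ and $H_0\le H<\infty$. Then a sampler with error at most $\varepsilon$ which uses only questions satisfies*

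$$
\mathbb P(\text{halts after at most }cH\text{ questions})\le2\varepsilon+\delta.
$$

**Theorem 2.** *Let $0<P_0(A)<1$, and consider a sampler with error at most $\varepsilon$. Suppose that either*

*(i) $H=\infty$; or*

*(ii) $P_0$ is not finitely supported and the sampler uses only readings.*

*Then the sampler halts with probability at most $2\varepsilon$.*

Taking $\varepsilon=0$, we see that even a sampler which is allowed to give up can almost never return a value.

The proofs plant some extra types, shared by both endpoints, at very small frequencies. The first lemma says that this is hard to detect by questioning the endpoints separately. We will apply it to the Poisson processes of jumps underlying the two Dirichlet processes.

**Lemma 1.** *Let $X,X'$ be independent Poisson processes with the same $\sigma$-finite intensity $\lambda$, and let $0<\lambda(D)<\infty$. Let $(\xi_i,\xi_i')$, $1\le i\le K$, be independent pairs, independent also of $(X,X')$. Suppose each $\xi_i$ and each $\xi_i'$ has law $\lambda(\cdot\cap D)/\lambda(D)$, the dependence within a pair being arbitrary. Consider a randomized procedure that asks at most $N$ questions, each about one of its two inputs. The laws of its output on the inputs*

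$$
(X,X')\qquad\text{and}\qquad\Big(X+\sum_i\delta_{\xi_i},\ X'+\sum_i\delta_{\xi_i'}\Big)
$$

*differ by at most $2K\sqrt{N/\lambda(D)}$ in total variation.*

The second lemma says that the planted types dominate the population at time $s$.

**Lemma 2.** *For any $\eta,\delta,L>0$ there exist an integer $K$ and a number $M\ge2$, depending only on $\theta,s,t,\eta,\delta,L$, with the following property. Suppose some set $T\subset A$ satisfies*

$$
|T|=K,\qquad \min_{a\in T}w_a\ge M,\qquad\sum_{a\notin T}(w_a\wedge1)\le L.\tag{5}
$$

*Then $\mathbb P(\mu_s(A)<1-\eta\mid\mu,\nu)\le\delta$.*

Entropy enters as the amount of room available for planting. Frequencies of order $p_a^{1/3}$ or more at both endpoints make $w_a$ large when $p_a$ is small. Jumps of type $a$ and of this size have intensity of order $\theta p_a\log(1/p_a)$, and summing over $a$ gives $\lambda(D)$ of order $\theta H$.

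## 4. Simulating a Fleming–Viot bridge

### 4.1. Simulation with joint information

We first show that very little joint information is needed to remove the obstruction. Set $\omega_a=w_a$ for $a\in E_0$ and $\omega_a=x_az_a$ for $a\in S$, and let

$$
J=|S|,\qquad\Lambda=\sum_{a\in E_0\cup S}\omega_a.
$$

Both are finite when $W<\infty$. For a finite set $B$ we write $1_B=\sum_{a\in B}\delta_a$.

> **Algorithm 1.** Simulating from the bridge, given $J$ and $\Lambda$.
>
> 1. Take readings until all $J$ members of $S$ have been found.
> 2. Draw $i\ge0$ with probability proportional to $c_{J+i}\Lambda^i/i!$.
> 3. Draw a sample $r'$ of size $i$ from $(\omega_a/\Lambda)$, by inversion along the order of the readings.
> 4. With probability $\prod_{a\in E_0}\alpha_a^{r_a'}/(\alpha_a)_{(r'_a)}\cdot\prod_{a\in S}1/(r'_a+1)!$, set $r=1_S+r'$. Otherwise return to line 2.
> 5. Draw $m\sim q(s)$ and $k\sim q(t-s)$, accepting with probability $h(|r|\mid m,k)$. Repeat until acceptance.
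> 6. Draw samples $u$ from $\mu$ and $v$ from $\nu$, of sizes $m-|r|$ and $k-|r|$.
> 7. Return $\mu_s\sim\Pi_{\alpha+2r+u+v}$.

The last line needs no further access to the endpoints. In particular, $\mu_s(A)$ is a beta random variable.

**Proposition 3.** *Let $P_0$ be arbitrary.*

*(i) Given $J$ and $\Lambda$, Algorithm 1 almost surely halts after finitely many readings, and its output is an exact draw from the bridge. If $P_0$ has no atoms, it is enough to be given $J$.*

*(ii) Suppose $J$ and $\Lambda$ are not given. Take $j$ readings, and run Algorithm 1 with $E_0$ and $S$ replaced by their intersections with the set of types read. The total variation distance between the output and the bridge, averaged over $\mathbb Q$, is at most $\bar n\,[\theta/(1+\theta)]^j$.*

Thus the bridge is easy to approximate *on average*, at a rate independent of $P_0$. The lower bounds concern guarantees that hold for the endpoints actually supplied.

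### 4.2. Simulation when the entropy is finite

Suppose now that $H<\infty$, and take $E=E_0$. Define

$$
V=\{a:x_a>p_a^2\},\qquad V'=\{a:z_a>p_a^2\}.
$$

We will see that these sets have expected size $O(1+H)$. Outside $V\cap V'$ we have $x_az_a\le p_a^2$, so finding $V\cap V'$ gives an envelope for (3). Lines 1c and 1d below carry out the search by the method of Håstad and Wigderson (2007). Each type is *discarded* from a candidate set $R$ together with upper bounds $(\hat x_a,\hat z_a)$ on $(x_a,z_a)$.

> **Algorithm 2.** Simulating from the bridge using only questions.
>
> 1. Set $R=E$. For $i=1,2,\dots$ do the following.
>    - **(a)** For each $a\in R$ with $p_a\ge2^{-i}$, ask whether $a\in V$ and whether $a\in V'$. If $a\notin V$, discard it with bounds $(p_a^2,1)$. If $a\in V\setminus V'$, discard it with bounds $(1,p_a^2)$. Otherwise find, by successive halving, the powers of two $\hat x_a\in[x_a,2x_a)$ and $\hat z_a\in[z_a,2z_a)$, and discard it with these bounds.
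>    - **(b)** Ask whether $V\cap R=\emptyset$. If so, discard all of $R$ with bounds $(p_a^2,1)$ and go to line 2.
>    - **(c)** Let $R_1,R_2,\dots$ be fresh independent random sets, each containing each type independently with probability $1/2$. Find, by doubling and bisection, the least $j$ with $V\cap R\subset R_j$. Discard $R\setminus R_j$ with bounds $(p_a^2,1)$.
>    - **(d)** Repeat (c) with $V'$ in place of $V$ and with bounds $(1,p_a^2)$.
> 2. Put $y_a=\hat x_a\hat z_a$, and let $\hat\psi$ be (3) with $y_a$ in place of $x_az_a$. Draw $r$ with probability proportional to $\hat\psi(r)$.
> 3. Draw independent uniform variables $U,U'$. Ask whether $U\le\prod_a(x_a/\hat x_a)^{r_a}$ and whether $U'\le\prod_a(z_a/\hat z_a)^{r_a}$. Unless both hold, return to line 2.
> 4. Finish with lines 5–7 of Algorithm 1.

Since $y_a=p_a^2$ outside a finite set that is known after line 1, line 2 needs no questions. It can be carried out as in lines 2–4 of Algorithm 1. The random sets can be generated lazily. Moreover, all the questions can be answered from the finite lists $V,V'$ and finitely many individual frequencies.

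**Theorem 3.** *If $H<\infty$, then Algorithm 2 almost surely halts and returns an exact draw from the bridge. It can be implemented with an expected number of questions at most $C(1+H)$, where $C$ depends only on $\theta,s,t$.*

Combining the three theorems gives our main conclusion.

**Corollary 1.** *Fix $\theta,s,t$ and $P_0(A)=p\in(0,1)$. An exact sampler in the sense of Section 2.2 exists if and only if $H<\infty$. Among exact samplers using only questions, the infimum of the expected number of questions is $\Theta(H)$ as $H\to\infty$, uniformly in $P_0$.*

For example, with $d$ equally likely mutant types, half of which lie in $A$, the optimal order is $\log d$.

## 5. Discussion

We have shown that, for samplers in the sense of Section 2.2, the bridge algorithm of Jenkins and Spanò (2017) can be extended to the mutation distributions of finite entropy and no further. In the infinitely-many-alleles model the missing information is a single integer, the number of types shared by the endpoints.

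The obstruction concerns endpoints that are supplied from outside. If $\nu$ was itself simulated forward from $\mu$, then the sample used in that step has the same joint law with $(\mu,\nu)$ as the $r$ of Proposition 1. Storing it allows $\mu_s$ to be filled in by lines 5–7 of Algorithm 1. Theorem 2 shows that, when $H=\infty$, a discarded $r$ cannot be resampled exactly within our model.

Neutrality is not essential to the lower bounds. Suppose another process has a law on $[0,t]$ whose density with respect to the stationary neutral law lies in $[1/B,B]$. Its bridge probabilities are then at most $B^2$ times the neutral ones. The proofs of Theorems 1 and 2 for $\varepsilon=0$ apply after rescaling $\delta$, with constants that depend also on $B$.

Some questions remain. We have not matched the constants in Corollary 1 or tracked their dependence on $\theta$, $s$ and $t$, and Theorem 3 counts questions rather than arithmetic operations. Our model allows an integral of an endpoint to be compared with any number, but does not allow its exact value to be returned. Finally, the argument uses the labels of the types, and says nothing about bridges of the unlabelled model.

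## 6. Proofs

We begin with two standard facts. First, for $i\ge n\ge1$, the ratio of the absolute values of terms $i+1$ and $i$ in (1) is at most $(\theta+2i+1)e^{-(2i+\theta)t/2}$, as in the proof of Proposition 1 of Jenkins and Spanò (2017). This tends to zero uniformly in $i\ge n$ as $n\to\infty$. Hence $q_n(t)$ is asymptotic to its first term,

$$
\frac{(\theta+n)_{(n)}}{n!}e^{-n(n+\theta-1)t/2},
$$

and is at most that term beyond an explicit value of $n$. Every $q_n(t)$ is positive, so for each $\tau>0$,

$$
q_{n+1}(\tau)/q_n(\tau)=O(e^{-n\tau})\qquad(n\to\infty).\tag{6}
$$

In particular, $c_{n+1}/c_n\to0$.

Second, if a configuration $r$ is supported on atoms of $\beta$, and these have masses $\beta_a$, then conjugacy gives

$$
\frac{d\Pi_{\beta+r}}{d\Pi_\beta}(\mu)=\beta(E)_{(|r|)}\prod_a\frac{x_a^{r_a}}{(\beta_a)_{(r_a)}}.\tag{7}
$$

**Proof of Proposition 1.** The laws of both triples are determined by their projections onto finite Borel partitions of $E$, and both constructions commute with such projections. We may therefore take $E$ finite, with all $\alpha_a>0$. Let $\mathcal M_{m,x}$ denote the multinomial mass function.

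By reversibility and the Markov property, $\mu_0$ and $\mu_t$ are obtained from $\mu_s\sim\Pi_\alpha$ by independent transitions of lengths $s$ and $t-s$. Let $l$ and $j$ be the samples used in these transitions, with sizes $m$ and $k$. Given $(l,j,\mu_0,\mu_t)$ we have $\mu_s\sim\Pi_{\alpha+l+j}$. By (7), the density of $(l,j,\mu_0,\mu_t)$ with respect to counting measure times $\Pi_\alpha\otimes\Pi_\alpha$ is

$$
q_m(s)q_k(t-s)\frac{\theta_{(m)}\theta_{(k)}}{\theta_{(m+k)}}\,\mathcal M_{m,x}(l)\,\mathcal M_{k,z}(j)\prod_a\frac{(\alpha_a)_{(l_a+j_a)}}{(\alpha_a)_{(l_a)}(\alpha_a)_{(j_a)}}.\tag{8}
$$

The Chu–Vandermonde identity gives

$$
\frac{(\alpha_a)_{(l_a+j_a)}}{(\alpha_a)_{(l_a)}(\alpha_a)_{(j_a)}}=\sum_{r_a\ge0}\frac{(l_a)_{[r_a]}(j_a)_{[r_a]}}{r_a!\,(\alpha_a)_{(r_a)}}.
$$

Also, for $r\le l$ with $|r|=n$,

$$
\mathcal M_{m,x}(l)\prod_a(l_a)_{[r_a]}=m_{[n]}\,\mathcal M_{m-n,x}(l-r)\prod_ax_a^{r_a}.
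$$

Thus (8) is the sum over $r\le l\wedge j$ of

$$
q_m(s)q_k(t-s)h(n\mid m,k)\left[n!\,\theta_{(n)}\prod_a\frac{(x_az_a)^{r_a}}{r_a!\,(\alpha_a)_{(r_a)}}\right]\mathcal M_{m-n,x}(l-r)\,\mathcal M_{k-n,z}(j-r).
$$

The bracket is the product of the Pólya probability $(n!/\theta_{(n)})\prod_a(\alpha_a)_{(r_a)}/r_a!$ and the densities (7) of $\Pi_{\alpha+r}$ at $\mu$ and at $\nu$. So (8) is also the density of $(r+u,r+v,\mu,\nu)$ in the stated construction. Since $l+j=2r+u+v$, the result follows. ∎

**Proof of Proposition 2.** By (2), $|r|\sim q(t)$. Given $r$, every atom of $\alpha+r$ is almost surely an atom of both $\mu$ and $\nu$. Their other atoms lie at independent locations drawn from the diffuse part of $\alpha$. Hence $S=\operatorname{supp}(r)\setminus E_0$ almost surely. If $a\in E_0$ and $r_a=0$, then $\mathbb E[w_a\mid r]=\alpha_a/(\theta+|r|)^2$. Therefore

$$
\mathbb E[W]\le\mathbb E|r|+\sum_{a\in E_0}\alpha_a/\theta^2\le\bar n+1/\theta.
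$$

Let $\sigma$ be the measure on finite subsets of $E\setminus E_0$ induced by $\sum_{J\ge0}(\alpha|_{E\setminus E_0})^{\otimes J}/J!$. We describe $r$ by the set $S$ and its multiplicities. By the Pólya urn scheme (Blackwell and MacQueen, 1973), its density with respect to $\sigma(dS)$ times counting measure is

$$
q_n(t)\frac{n!}{\theta_{(n)}}\prod_{a\in E_0}\frac{(\alpha_a)_{(r_a)}}{r_a!}\prod_{a\in S}\frac1{r_a},\qquad n=|r|.
$$

Apply (7) to both endpoints, with $\beta=\alpha+1_S$ and the configuration $r-1_S$. Using $(\theta+|S|)_{(n-|S|)}=\theta_{(n)}/\theta_{(|S|)}$, we find that the joint law of $(r,\mu,\nu)$ is

$$
\psi(r)\cdot\theta_{(|S|)}^{-2}\,\sigma(dS)\,\Pi_{\alpha+1_S}(d\mu)\,\Pi_{\alpha+1_S}(d\nu).
$$

Only the factor $\psi(r)$ involves the multiplicities, and $S$ is determined by $(\mu,\nu)$. This proves (3). If $P_0$ is purely atomic then $S=\emptyset$, and summing over $r$ gives the last assertion.

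Finally, (3) gives $\psi(1_S+r')\le c_{J+|r'|}\prod_a\omega_a^{r'_a}/r'_a!$, in the notation of Section 4.1. Hence $\Psi\le\sum_ic_{J+i}\Lambda^i/i!<\infty$ whenever $W<\infty$, as was claimed after the proposition. ∎

**Proof of Lemma 1.** First take $K=1$. By conditioning on the seed we may assume that the procedure is deterministic. The inputs leading to any given sequence of answers form a product set $\mathcal A\times\mathcal B$. There are at most $2^N$ of these sets, and they partition the space of inputs.

Fix one with $\pi=\mathbb P(X\in\mathcal A)\,\mathbb P(X'\in\mathcal B)>0$, and put

$$
f(\xi)=\frac{\mathbb P(X+\delta_\xi\in\mathcal A)}{\mathbb P(X\in\mathcal A)},\qquad g=(1-f)_+\,\mathbb I_D.
$$

Define $f'$ and $g'$ in the same way from $\mathcal B$. Write $X(g)=\sum_{\xi\in X}g(\xi)$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that

$$
\mathbb E\big[X(g)\,\mathbb I\{X\in\mathcal A\}\big]=\int g(\xi)\,\mathbb P(X+\delta_\xi\in\mathcal A)\,\lambda(d\xi),
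$$

so $\mathbb E[X(g)\mid X\in\mathcal A]=\int gf\,d\lambda$. By Jensen's inequality,

$$
\mathbb P(X\in\mathcal A)\,e^{-\int gf\,d\lambda}\le\mathbb E\,e^{-X(g)}=e^{-\int(1-e^{-g})\,d\lambda}\le e^{-\int(g-g^2/2)\,d\lambda}.
$$

Since $g(1-f)=g^2$, it follows that $\int g^2d\lambda\le2\log(1/\mathbb P(X\in\mathcal A))$. The same argument applies to $g'$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\,g(\xi_1)+\mathbb E\,g'(\xi_1')\le2\sqrt{\log(1/\pi)/\lambda(D)}.
$$

After planting, the set $\mathcal A\times\mathcal B$ has probability $\pi^+=\pi\,\mathbb E[f(\xi_1)f'(\xi_1')]$. Almost surely

$$
f(\xi_1)f'(\xi'_1)\ge(1-g(\xi_1))(1-g'(\xi'_1))\ge1-g(\xi_1)-g'(\xi'_1).
$$

Summing over the product sets and using concavity, the total variation distance is at most

$$
\sum(\pi-\pi^+)_+\le2\left(\frac{\sum\pi\log(1/\pi)}{\lambda(D)}\right)^{1/2}\le2\sqrt{N/\lambda(D)}.
$$

For general $K$, add the pairs one at a time. When the $i$th is added, the first $i-1$ may be regarded as part of the seed, since each question still concerns only one of the two inputs. The triangle inequality completes the proof. ∎

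**Proof of Lemma 2.** All probabilities are conditional on $(\mu,\nu)$. By (3), if $\psi(r)>0$, $|r|=n$ and $a\in E_0\cup S$, then

$$
\frac{\psi(r+\delta_a)}{\psi(r)}=\frac{c_{n+1}}{c_n}\cdot\frac{x_az_a}{(r_a+1)(\alpha_a+r_a)}.\tag{9}
$$

The last factor equals $w_a$ if $r_a=0$, and is at most $x_az_a$ otherwise. Let $T^*=\{a:w_a>1\}$. Then $T\cup S\subset T^*$ and $|T^*\setminus T|\le L$. We exclude three events.

The first is that $|r|\ge K$ and $r\not\le1_{T^*}$. In that case $r=r'+\delta_a$, where either $r'_a\ge1$, or $r'_a=0$ and $a\notin T^*$. Put $\kappa_K=\sup_{n\ge K-1}c_{n+1}/c_n$. Summing (9) over $r'$ and $a$ bounds the probability of this event by

$$
\kappa_K\Big(\sum_ax_az_a+\sum_{a\notin T^*}w_a\Big)\le\kappa_K(1+L).
$$

Outside this event, $|r|\le K+L$.

The second is that $|r|\le K+L$ and $r_a=0$ for some $a\in T$. This is impossible for $a\in S$. For $a\in E_0$, compare $r$ with $r+\delta_a$ using (9). The event has probability at most

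$$
\frac KM\max_{n\le K+L}\frac{c_n}{c_{n+1}}.
$$

Outside these two events we have $1_T\le r\le1_{T^*}$. Thus $n=|r|\ge K$ and $r(A^c)\le L$.

The third event is that $(m,k)\ne(n,n)$. Given $r$, the pair $(m,k)$ has weights $q_m(s)q_k(t-s)h(n\mid m,k)$ on $m,k\ge n$. Increasing $m$ by one multiplies the weight by

$$
\frac{q_{m+1}(s)}{q_m(s)}\cdot\frac{\theta+m}{\theta+m+k}\cdot\frac{m+1}{m+1-n}\le(m+1)\frac{q_{m+1}(s)}{q_m(s)}.
$$

Summing over $(m,k)$ shows that, for $n\ge K$, the probability that $m>n$ is at most the supremum of the right-hand side over $m\ge K$. The same argument applies to $k$. By (6), the third event has conditional probability at most some $\kappa_K'$ that tends to zero as $K\to\infty$.

Outside all three events $\mu_s\sim\Pi_{\alpha+2r}$, and $\mu_s(A^c)$ has mean at most $(\theta+2L)/(\theta+2K)$. By Markov's inequality,

$$
\mathbb P(\mu_s(A)<1-\eta)\le\kappa_K(1+L)+\kappa_K'+\frac{\theta+2L}{\eta(\theta+2K)}+\frac KM\max_{n\le K+L}\frac{c_n}{c_{n+1}}.
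$$

Choose $K$ so that the first three terms sum to at most $\delta/2$. Then choose $M$ so that the last is at most $\delta/2$. ∎

**Proof of Theorem 1.** Replacing $A$ by $A^c$ and $Y$ by $1-Y$ if necessary, we may assume that $\sum_{a\in A}p_a\log(1/p_a)\ge H/2$.

Under stationarity, $\mu_s(A)$ has a beta distribution with parameters $\theta p$ and $\theta(1-p)$, in some order. Choose $\eta>0$ with $\mathbb P(\mu_s(A)\ge1-\eta)\le\delta$. Put $L=(\bar n+1/\theta)/\delta$, so that $\mathbb Q(W>L)\le\delta$, and take $K,M$ from Lemma 2.

*Step 1: reduction to a construction.* Let $\mathcal O$ be the event that the sampler halts within $N$ operations with $Y<1-\eta$. Write $\mathbb P^+$ for probabilities when the sampler is run on a random pair $(\mu^+,\nu^+)$ in place of $(\mu,\nu)$. Suppose this pair satisfies the following.

- **(a)** Its law is absolutely continuous with respect to $\mathbb Q$.
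- **(b)** With probability at least $1-3\delta$, it satisfies (5) for some $T\subset A$.
- **(c)** $\mathbb P(\mathcal O)\le\mathbb P^+(\mathcal O)+2\delta$.

By (a), inequality (4) holds almost surely at $(\mu^+,\nu^+)$. By (b) and Lemma 2, $\mathbb P^+(\mathcal O)\le\varepsilon+4\delta$. Integrating (4) against $\mathbb Q$ gives $\mathbb P(\text{halts},\,Y\ge1-\eta)\le\varepsilon+\delta$. Together with (c), these yield

$$
\mathbb P(\text{halts within }N\text{ operations})\le2\varepsilon+7\delta.\tag{10}
$$

*Step 2: the construction.* Let $X,X'$ be independent Poisson processes on $E\times(0,\infty)$ with intensity

$$
\lambda(da,db)=\alpha(da)\,b^{-1}e^{-b}\,db.
$$

Then $\bar X=\sum_{(a,b)\in X}b\,\delta_a$ is a gamma random measure with shape $\alpha$. Independently, draw $r$ as in Proposition 1. Form measures $G$ and $G'$ by giving each individual of $r$ an independent standard exponential mass in each. Normalizing $G+\bar X$ and $G'+\bar X'$ gives $(\mu,\nu)\sim\mathbb Q$. The total masses $\Gamma,\Gamma'$ are independent gamma variables of shape $\theta+|r|$ given $r$, so their joint law does not depend on $P_0$.

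Choose $\gamma\in(0,1)$, independently of $P_0$, so that with probability at least $1-\delta$,

$$
\frac{\gamma^{-1/3}}{\theta(\Gamma+K)(\Gamma'+K)}\ge M.\tag{11}
$$

Let

$$
D=\{(a,b):a\in A\cap E_0,\ p_a\le\gamma,\ p_a^{1/3}<b\le1\}.
$$

The types with $p_a>\gamma$ contribute at most $\log(1/\gamma)$ to $H$. Hence, if $H\ge4\log(1/\gamma)$,

$$
\frac{\theta H}{3}\ge\lambda(D)\ge\frac\theta{3e}\Big(\frac H2-\log\frac1\gamma\Big)\ge\frac{\theta H}{33}.
$$

Independently for $i=1,\dots,K$, draw $(a_i,b_i)$ from $\lambda(\cdot\cap D)/\lambda(D)$, and let $b_i'$ be a conditionally independent copy of $b_i$ given $a_i$. Add the points $(a_i,b_i)$ to $X$ and the points $(a_i,b'_i)$ to $X'$, and normalize as before. This defines $(\mu^+,\nu^+)$.

*Step 3: verification of (a).* The law of $(a_i,b_i,b_i')_{i\le K}$ is absolutely continuous with respect to the law under which all these variables are independent, with $a_i\sim P_0$ and $b_i,b'_i$ standard exponential. It suffices to work under the latter law.

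Put $\ell=\sum_i\delta_{a_i}$. Given $(r,\ell)$, the measures $\mu^+$ and $\nu^+$ are then independent with law $\Pi_{\alpha+r+\ell}$. Each draw in a Pólya urn has conditional law at least a positive multiple of $P_0$, and $q_{n+K}(t)>0$ for all $n$. Therefore the law of $r+\ell$ is absolutely continuous with respect to that of $r$. Since $\mathbb Q=\mathbb E[\Pi_{\alpha+r}\otimes\Pi_{\alpha+r}]$, we obtain

$$
\mathbb E\big[\Pi_{\alpha+r+\ell}\otimes\Pi_{\alpha+r+\ell}\big]\ll\mathbb Q,\tag{12}
$$

which proves (a).

*Step 4: verification of (b) and (c).* Take $T=\{a_1,\dots,a_K\}$. A single type contributes at most $\theta p_a\log(1/p_a)/3\le\theta$ to $\lambda(D)$. So the $a_i$ are distinct except with probability $K^2\theta/\lambda(D)$, which is at most $\delta$ if $H\ge33K^2/\delta$. For $a\in T$,

$$
w_a^+\ge\frac{p_a^{2/3}}{\theta p_a(\Gamma+K)(\Gamma'+K)},
$$

and this is at least $M$ when (11) holds. For $a\notin T$, planting only decreases the frequencies, so $\sum_{a\notin T}(w_a^+\wedge1)\le W$. This proves (b).

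Finally, apply Lemma 1, treating $r,G,G'$ as part of the seed. With $c=\theta\delta^2/(33K^2)$ and $N=\lfloor cH\rfloor$ we have $2K\sqrt{N/\lambda(D)}\le2\delta$, which is (c). The theorem follows from (10) on replacing $\delta$ by $\delta/7$. ∎

**Proof of Theorem 2.** In case (i), exchanging $A$ and $A^c$ if necessary, we may assume that

$$
P_0(A\setminus E_0)>0\quad\text{or}\quad\sum_{a\in A\cap E_0}p_a\log(1/p_a)=\infty.\tag{13}
$$

In case (ii) we may assume that $H<\infty$, since otherwise (i) applies, and that $A\cap E_0$ is infinite.

Fix $\delta>0$ and $N\ge1$, and choose $\eta,L,K,M$ as in the previous proof. It suffices to construct a pair satisfying (a)–(c), since we can then let $N\to\infty$ and $\delta\to0$ in (10). The new requirement is that planting should leave the first $N$ readings unchanged.

*Step 1: fixing the large atoms.* Generate $(r,\mu,\nu)$ as in Proposition 1. Take independent samples $u$ from $\mu$ and $v$ from $\nu$, each of size $j$, and let $F=\operatorname{supp}(r+u+v)$.

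Let $\mathcal G$ be the event that $\mu(F^c)$ is smaller than the $N$th largest of $(x_a)_{a\in F}$, and that the same holds for $\nu$. Both endpoints are purely atomic with infinitely many atoms, so we can fix $j$ with $\mathbb P(\mathcal G)\ge1-\delta$. On $\mathcal G$, every pair of probability measures agreeing with $(\mu,\nu)$ on $F$ gives the same first $N$ readings.

Given $(r,u,v)$, the endpoints are independent with laws $\Pi_{\alpha+r+u}$ and $\Pi_{\alpha+r+v}$. Note that $\alpha(F^c)>0$. The normalized restrictions of $\mu$ and $\nu$ to $F^c$ are independent, each has law $\Pi_{\alpha|_{F^c}}$, and they are independent of $(\mu|_F,\nu|_F)$. We may therefore write

$$
\mu=\mu|_F+\mu(F^c)\,\frac{\bar X}{\Gamma},\qquad\nu=\nu|_F+\nu(F^c)\,\frac{\bar X'}{\Gamma'},\tag{14}
$$

where now $\Gamma=\bar X(E)$ and $\Gamma'=\bar X'(E)$. Here $X,X'$ are independent Poisson processes with intensity $\lambda$ restricted to $F^c\times(0,\infty)$, conditionally on $\mathcal F=\sigma(r,u,v,\mu|_F,\nu|_F)$. The event $\mathcal G$ belongs to $\mathcal F$.

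*Step 2: the construction.* Choose $\gamma\in(0,1)$ so that with probability at least $1-\delta$,

$$
\frac{\gamma^{-1/3}\mu(F^c)\nu(F^c)}{\theta(\Gamma+K)(\Gamma'+K)}\ge M.\tag{15}
$$

In case (i), let

$$
D=\{(a,b):a\in A\setminus F,\ p_a\le\gamma,\ p_a^{1/3}\vee\rho<b\le1\}.
$$

For $\rho>0$, $\lambda(D)$ is finite. By (13), it tends to infinity as $\rho\downarrow0$, for each finite $F$. Let $\rho=\rho(F)$ be the largest power of $1/2$ for which

$$
\lambda(D)\ge\max\{K^2\theta/\delta,\ 4K^2N/\delta^2\},
$$

and draw $(a_i,b_i,b'_i)$ from $D$ as before.

In case (ii), let $a_1,\dots,a_K$ be the first $K$ types of $(A\cap E_0)\setminus F$ with $p_a\le\gamma$, in a fixed enumeration. Let all the $b_i,b_i'$ be independent and uniform on $(\gamma^{1/3},1)$.

In either case, add the points $(a_i,b_i)$ to $X$ and $(a_i,b_i')$ to $X'$. Define $(\mu^+,\nu^+)$ by (14), using the enlarged processes and their total masses.

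*Step 3: verification of (b) and (c).* Property (b) follows as in Step 4 of the previous proof, with (15) in place of (11). For (c), condition on $\mathcal F$. On $\mathcal G$, the first $N$ readings are constants and are the same for both pairs. In case (ii), the two runs therefore coincide for $N$ operations. In case (i), the first $N$ operations amount to at most $N$ questions, each about $X$ or $X'$ alone, and Lemma 1 bounds the change in the probability of $\mathcal O$ by $\delta$. Adding $\mathbb P(\mathcal G^c)\le\delta$ gives (c).

*Step 4: verification of (a).* As before, we may pass to a dominating measure. Under it the planted masses are standard exponential, and the $a_i$ are drawn independently from $P_0$, restricted to the event that none lies in $F$. Put $\ell=\sum_i\delta_{a_i}$ and condition on $(r,u,v,\ell)$.

The measures $\mu^+$ and $\nu^+$ are then independent. The normalized restriction of $\mu^+$ to $F^c$ has law $\Pi_{\alpha|_{F^c}+\ell}$, and is independent of the Dirichlet vector $((x_a)_{a\in F},\mu(F^c))$. The same description holds under $\Pi_{\alpha+r+\ell+u}$, except that the last parameter of the Dirichlet vector is $\alpha(F^c)+K$ in place of $\alpha(F^c)$. The law of $\mu^+$ is therefore equivalent to $\Pi_{\alpha+r+\ell+u}$. Similarly, the law of $\nu^+$ is equivalent to $\Pi_{\alpha+r+\ell+v}$.

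We may now drop the restriction on the $a_i$, since this only enlarges the mixture of these product laws. Given $(r,\ell)$, the configurations $u,v$ are independent Pólya samples from $\alpha+r$. Their law is absolutely continuous with respect to that of two independent Pólya samples from $\alpha+r+\ell$. Under the latter law, $\Pi_{\alpha+r+\ell+u}\otimes\Pi_{\alpha+r+\ell+v}$ averages to $\Pi_{\alpha+r+\ell}\otimes\Pi_{\alpha+r+\ell}$, by conjugacy. Property (a) now follows from (12). ∎

**Proof of Proposition 3.** (i) Every type in $S$, and every type with $\omega_a>0$, is an atom of $\mu$ and so is eventually read. Since $J$ and $\Lambda$ are known, lines 1 and 3 almost surely terminate. So does line 6, by inversion along the readings. Each weight in line 2 can be bracketed arbitrarily closely using (1), and their tail is controlled by the explicit bound preceding (6). The series method (Devroye, 1986) therefore performs that line in finite time.

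The probability that one pass through lines 2–4 proposes and accepts $r'$ is proportional to

$$
c_{J+|r'|}\prod_a\frac{\omega_a^{r'_a}}{r'_a!}\prod_{a\in E_0}\frac{\alpha_a^{r'_a}}{(\alpha_a)_{(r'_a)}}\prod_{a\in S}\frac1{(r'_a+1)!}=\psi(1_S+r').
$$

This is positive at $r'=0$, so the loop ends. By Proposition 2, $r$ has the correct conditional law, and by Proposition 1 so does the output. If $P_0$ has no atoms, $\Lambda$ can be computed after line 1.

(ii) Let $F$ be the set of types read. If $S\subset F$, the modified algorithm draws $r$ from its conditional law, further conditioned on $r(F^c)=0$. If $S\not\subset F$, then $r(F^c)>0$ has conditional probability one. In both cases the error is at most $\mathbb P(r(F^c)>0\mid\mu,\nu)$.

By conjugacy, $|r|$ is independent of $\mu$, and $r$ is a sample from $\mu$ given $(|r|,\mu)$. The average error is therefore at most $\bar n$ times the expected mass of $\mu$ outside its $j$ largest atoms. That mass is no greater than the length remaining after $j$ steps of the stick-breaking construction (Sethuraman, 1994), which has mean $[\theta/(1+\theta)]^j$. ∎

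**Proof of Theorem 3.** The constant $C$ depends only on $\theta,s,t$ and may change from line to line. Put $L_a=1+\log_2(1/p_a)$, so that $\sum_ap_aL_a\le C(1+H)$.

*Step 1: the sets $V$ and $V'$.* By (7), $\Pi_{\alpha+\delta_a}$ has density $x_a/p_a$ with respect to $\Pi_\alpha$. Under $\Pi_{\alpha+\delta_a}$, the frequency $x_a$ stochastically dominates $B\sim\mathrm{Beta}(1,\theta)$. Since $\mathbb P(B<y)\le(\theta\vee1)y$,

$$
\mathbb P(a\in V)\le p_a\,\mathbb E\Big[\frac1{B\vee p_a^2}\Big]\le p_a\Big(1+2(\theta\vee1)\log\frac1{p_a}\Big)\le Cp_aL_a.
$$

Hence $\mathbb E|V|=\mathbb E|V'|\le C(1+H)$.

Given $r$ with $r_a=0$, the frequencies $x_a$ and $z_a$ are independent, and each is stochastically no larger than under $\Pi_\alpha$. Also $\mathbb P(r_a\ge1)\le\bar np_a$. Since $p_aL_a^2$ is bounded,

$$
\mathbb P(a\in V\cap V')\le\bar np_a+Cp_a^2L_a^2\le Cp_a.\tag{16}
$$

*Step 2: the cost of line 1.* Condition on the endpoints. Let $i_a\le L_a$ be the first $i\ge1$ with $p_a\ge2^{-i}$. Type $a$ is discarded by round $i_a$, and $V$ is finite, so the loop ends.

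In line 1c the index $j$ is geometric with mean $2^{|V\cap R|}$. Finding it takes at most $2+2\log_2j$ questions, and so at most $2+2|V\cap R|$ on average, by Jensen's inequality. The selected set $R_j$ contains each type of $R\setminus V$ with probability $1/2$. The same statements hold for line 1d, with $V'$ in place of $V$. Consequently, a type outside $V\cap V'$ is still in $R$ at the start of round $i$ with probability at most $2^{1-i}$.

Such a type is examined in line 1a with probability at most $2^{1-i_a}\le2p_a$, at a cost of two questions. A type in $V\cap V'$ costs at most $CL_a$ questions there, since both of its frequencies exceed $p_a^2$.

In every round but the last, $|V\cap R|\ge1$ at line 1b. Lines 1b–1d of such a round therefore cost at most $C(|V\cap R|+|V'\cap R|)$ on average. A type outside $V\cap V'$ remains in $R$ for at most two rounds on average, and a type inside it for at most $L_a$ rounds. The conditional expected cost of line 1 is thus at most

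$$
C\Big(1+|V|+|V'|+\sum_{a\in V\cap V'}L_a\Big).
$$

By Step 1, this has expectation at most $C(1+H)$.

*Step 3: the rejection step.* By construction, $\hat x_a\ge x_a$ and $\hat z_a\ge z_a$ for every $a$. A proposal $r$ is accepted with probability $\psi(r)/\hat\psi(r)$, so the accepted configuration has law (3).

The types in $V\cap V'$ can be discarded only in line 1a. Hence $(y_a)$ is a function of the endpoints alone, with $y_a=p_a^2$ outside $V\cap V'$ and $y_a\le4x_az_a$ inside it. Given the endpoints, the expected number of proposals is $\hat\Psi/\Psi$, where $\hat\Psi=\sum_r\hat\psi(r)$. By Proposition 2, its mean under $\mathbb Q$ equals the mean of $\hat\Psi$ under $\Pi_\alpha\otimes\Pi_\alpha$.

Fix $r$ with $|r|=n$. For each $a$ in its support, $y_a^{r_a}\le p_a^{2r_a}+(4x_az_a)^{r_a}$. For every subset $I$ of the support we have

$$
\prod_{a\in I}p_a^{r_a}\le\prod_{a\in I}\frac{(\alpha_a)_{(r_a)}}{\theta^{r_a}},\qquad
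\int\prod_{a\in I}x_a^{r_a}\,d\Pi_\alpha=\frac{\prod_{a\in I}(\alpha_a)_{(r_a)}}{\theta_{(r(I))}}\le\prod_{a\in I}\frac{(\alpha_a)_{(r_a)}}{\theta^{r_a}}.
$$

Expanding the product over the support, and using $1+4^{r_a}\le5^{r_a}$, gives

$$
\int\prod_ay_a^{r_a}\,d(\Pi_\alpha\otimes\Pi_\alpha)\le\Big(\frac5{\theta^2}\Big)^n\prod_a\big[(\alpha_a)_{(r_a)}\big]^2.
$$

Since $\sum_{|r|=n}\prod_a(\alpha_a)_{(r_a)}/r_a!=\theta_{(n)}/n!$, the expected number of proposals is at most

$$
\sum_{n\ge0}q_n(t)\,\theta_{(n)}^2\Big(\frac5{\theta^2}\Big)^n.
$$

This is finite by (6) and does not depend on $P_0$. Each proposal costs two questions.

*Step 4: the remaining samples.* Fix a binary prefix code for $E$ in which the word for $a$ has length at most $L_a$. One exists by Kraft's inequality. Draw each individual in $u$ or $v$ by inversion from a uniform variable in the seed, and ask for the digits of its codeword one at a time.

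The variables produced by the algorithm have the joint law described in Proposition 1. In particular the output is exact, and each of these individuals has type distributed as $P_0$ given $(n,m,k)$. The expected cost of this step is at most $\mathbb E[m+k]\sum_ap_aL_a\le C(1+H)$. ∎
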